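# MULTI-OBJECTIVE INTEGER PROGRAMMING: RANGE-DEPENDENT BOUNDS FOR GENERATING ALL NONDOMINATED POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many single-objective integer programs are needed to generate the nondominated set of a Multi-Objective Integer Programming (MOIP) problem when only bounds on the objectives may be added as constraints. Let the feasible set be finite, let the number $k\ge4$ of objectives be fixed, and put $h=\lfloor k/2\rfloor$. For $N$ nondominated points and objective efficiency ranges at most $M$, the known bounds are $O(N^h)$ and $O(M^{k-1})$. We prove that
$$O\big(N^{1/h}M^{(k-1)(1-1/h)}\big)$$
programs suffice, and we give two further bounds for general $k$. Together they improve on both known bounds by a power of $M$ whenever $N=M^\nu$ with fixed $1<\nu<k-1$. Among methods that access the problem only by minimizing weighted sums under objective bounds, the displayed bound is optimal for $N\ge M^{\lceil k/2\rceil-1}$. For these methods we determine the optimal count for all $N$ and $M$, up to a constant factor for four and five objectives and up to a polylogarithmic factor for six and seven.

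**Keywords:** Multiple objective programming, Integer programming, Efficiency ranges

## 1. Introduction

Planning problems with indivisible decisions and conflicting goals lead to Multi-Objective Integer Programming (MOIP). Most general methods for MOIP generate the nondominated points through a sequence of single-objective integer programs (IPs), and they are compared by the length of that sequence. Two parameters govern this length: the number $N$ of nondominated points, and the efficiency ranges, that is, the ranges of the $k$ objectives over those points. We write $M$ for a bound on these ranges and put $h=\lfloor k/2\rfloor$.

Sylva and Crema (2004) solve only $N+1$ IPs, but every point found adds binary variables and constraints to the next IP. Many later methods keep the IPs small by adding only bounds on the objectives. Laumanns et al. (2006) need $O(N^{k-1})$ such IPs. Özlen and Azizoğlu (2009) give a recursive procedure, later refined by Özlen et al. (2014), and bound its iterations in two ways: by $\binom{N+k-2}{k-1}$, and by the largest product of $k-1$ efficiency ranges.

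Dächert and Klamroth (2015) obtain a linear bound for three objectives. For general $k$, Klamroth et al. (2015) solve one IP for each nondominated point and one for each local upper bound of the nondominated set. The number of local upper bounds is $O(N^h)$, which is tight in terms of $N$ alone; see Kaplan et al. (2008) and, in the language of monomial ideals, Bayer et al. (1998). Bökler et al. (2017) record $O(N^h)$ as the best known bound, and Gokaj et al. (2026) use the same bound. The standard examples that attain it have ranges of order $N$. With small integer coefficients, however, $N$ can be much larger than $M$.

In this study we bound the number of IPs in terms of both parameters at once. For fixed $k\ge4$ and a finite feasible set, we show that it is at most a constant times each of
$$\prod_{m=1}^{h}\min\{N,M^{\lfloor k/m\rfloor-1}\},\qquad N^{1/h}M^{(k-1)(1-1/h)},\qquad N^{k/a^2}M^{k(1-1/a)^2}\quad(a=2,\dots,k).$$
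The first expression never exceeds $N^h$, and the second never exceeds $M^{k-1}$. We also prove matching lower bounds, in the cases listed in Theorem 5.1, for methods that use weighted sums and objective bounds. These lower bounds do not apply to methods that add variables.

The procedure we analyze is that of Klamroth et al. (2015). Our contribution is the bounds, which to our knowledge are new. The proofs borrow several ideas. Our critical vectors adapt the faces of the Scarf complex (Bayer et al., 1998) to tied objective values, and the reduction to at most $k/2$ defining points is in the spirit of Seidel (1995). We also use the farthest-first selection of Gonzalez (1985), the random-order encoding of Paturi et al. (1999), and the standard proof of Shearer's inequality (Chung et al., 1986).

Section 2 recalls the procedure. Section 3 introduces the counting tools and treats four to seven objectives, and Section 4 treats $k$ objectives. Section 5 constructs example problems that give the lower bounds. Section 6 concludes.

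## 2. Multi-Objective Integer Programming (MOIP) Problem

We consider the problem

$$\text{(MOIP)}\qquad \text{Min } f(x)=(f_1(x),\dots,f_k(x))\quad\text{s.t. } x\in X,$$

where $X$ is a finite nonempty set of integer points given by linear constraints, and each $f_i$ is linear with integer coefficients. For vectors, $p\le y$ and $p<y$ mean that the inequality holds in every coordinate. The $i$th unit vector is $e_i$, and $\mathbf 1$ is the all-ones vector.

The nondominated set $E$ consists of the minimal elements of $f(X)$, and $N=|E|$. The task is to find $E$, with one efficient solution for each of its points.

Let $M_j$ be the number of values taken by coordinate $j$ on $E$. It is at most the efficiency range $\max_{y\in E}y_j-\min_{y\in E}y_j+1$. Let $M\ge\max_jM_j$, and put
$$V=\prod_jM_j,\qquad G=\max_i\prod_{j\ne i}M_j .$$
Two points of $E$ cannot agree in $k-1$ coordinates, so $N\le G\le M^{k-1}$. Throughout, $k\ge4$ is fixed, implied constants depend only on $k$, and logarithms have base 2.

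Let $P\subset\mathbb Z^k$ be finite and let $u\in(\mathbb Z\cup\{\infty\})^k$. We call $u$ *free* if no $p\in P$ satisfies $p<u$. A point $p\in P$ *blocks $u$ in $i$* if $p_i=u_i$ and $p_j<u_j$ for all $j\ne i$. The *local upper bounds* of $P$ are the free vectors that are blocked in each of their finite coordinates. They form a finite set $U(P)$.

Every free vector is at most some member of $U(P)$. To see this, raise its coordinates one at a time, each until it is blocked or infinite. A blocked coordinate stays blocked when others are raised.

The subproblem associated with $u$ is

$$\text{IP}(u)\qquad \text{Min }\sum_i f_i(x)\quad\text{s.t. } f_i(x)\le u_i-1\ \text{ for all finite }u_i,\quad x\in X.$$

**Procedure 2.1. Generating all Nondominated Points** (Klamroth et al., 2015)

**Step 0.** Let $P=\emptyset$ and $D=\emptyset$.

**Step 1.** If $U(P)\subseteq D$, STOP. Otherwise choose $u\in U(P)\setminus D$ and solve IP$(u)$.

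**Step 2.** If IP$(u)$ is infeasible, add $u$ to $D$. Otherwise add $f(x^*)$ to $P$, where $x^*$ is the optimal solution. Go to Step 1.

The next lemma is also due to Klamroth et al. (2015). We include its short proof.

**Lemma 2.1.** Procedure 2.1 ends with $P=E$ after at most $N+|U(E)|$ IPs.

**Proof.** An optimal point of IP$(u)$ is nondominated, because a dominating point would be feasible with a smaller sum. It is new because $u$ is free for $P$. If IP$(u)$ is infeasible, then $u$ is free for $E$ and its finite coordinates are blocked by points of $P\subseteq E$. Hence $u\in U(E)$, and $u$ is never chosen again. This gives the count.

Suppose that some $y\in E\setminus P$ remains at termination. Then $y+\mathbf 1$ is free for $P$, so $y<u$ for some $u\in U(P)\subseteq D$. This contradicts the infeasibility of IP$(u)$. ■

It remains to bound $|U|$, where $U=U(E)$. For this purpose we replace the values of coordinate $j$ by their ranks $1,\dots,M_j$, and $\infty$ by $M_j+1$. We also add to $E$ the $k$ dummy points $(M_i+1)e_i$. In Sections 3 and 4, "free" and "blocked" refer to these $N+k$ points. Every $u\in U$ then lies in the grid $\prod_j\{1,\dots,M_j+1\}$, is free, and is blocked in all $k$ coordinates.

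## 3. Integer Programming Problems with Four to Seven Objectives

We begin with two tools that hold for every $k$. The first reduces the number of blocking points that have to be considered.

Let $I\subseteq\{1,\dots,k\}$ be nonempty. A grid vector $y$ is *$I$-critical* if

- $y$ is free and is blocked in every $i\in I$, and
- every $j\notin I$ has an *owner* $i\in I$ such that $y-e_j$ is not blocked in $i$.

For each such $(I,y)$ we fix one owner for each $j\notin I$ and one blocking point $p^i$ for each $i\in I$. The *group* of $i$ consists of $i$ and the coordinates it owns, so the groups partition $\{1,\dots,k\}$. If $i$ owns $j$, then $p^i_j=y_j-1$. Hence $p^i$ determines $y$ on the group of $i$.

Let $c_m$ be the number of critical $(I,y)$ with $|I|=m$. Then $c_1=O(N)$ and $|U|\le c_k$.

**Lemma 3.1.** Let $m\ge2$. The number of critical $(I,y)$ with $|I|=m$ that have a group of size at most $g$ is $O(c_{m-1}\min\{N,M^{g-1}\})$. Consequently,
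$$c_m=O\big(c_{m-1}\min\{N,M^{\lfloor k/m\rfloor-1}\}\big)\qquad\text{and}\qquad |U|=O(c_h).$$

**Proof.** Let $J$ be the group of some $i\in I$, with $|J|\le g$. Lower the coordinates in $J$ by unit steps, keeping the vector blocked in every index of $I\setminus\{i\}$, until no such step is possible. Blocking points are nonnegative, so the resulting vector $y'$ lies in the grid. It is free because $y'\le y$.

Every $j\in J$ now has an owner in $I\setminus\{i\}$, because the process has stopped. Every $j\notin I\cup J$ can keep its owner $l$, because a point blocking $y'-e_j$ in $l$ would also block $y-e_j$ in $l$. Thus $y'$ is $(I\setminus\{i\})$-critical, and it agrees with $y$ outside $J$.

Given $y'$, $i$ and $J$, the vector $y$ is determined by $p^i$, for which there are at most $N+k$ choices. It is also determined by its coordinates in $J\setminus\{i\}$, since $y_i$ is the largest value that keeps the vector free. These coordinates have at most $(M+1)^{g-1}$ choices. This proves the first claim.

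Some group always has size at most $\lfloor k/m\rfloor$, and this number equals 1 for $m>h$. The other claims follow. ■

The second tool uses binary digits. Write $[v]_r=\lfloor v/2^r\rfloor$ for the integer $v$ with its last $r$ digits removed. For an $I$-critical $y$, an index $i\in I$ and $j\ne i$, let $\delta_{ij}=\delta_{ij}(y)$ be the position of the highest digit in which $p^i_j$ and $y_j$ differ. The last digit has position 0. Put $\delta_{ii}=0$. Since $p^i_j<y_j$, we have
$$[y_j]_{\delta_{ij}}=[p^i_j]_{\delta_{ij}}+1\qquad (j\ne i).\tag{1}$$
In particular, $2^{\delta_{ij}}\le M_j+1$ and $0<y_j-p^i_j<2^{\delta_{ij}+1}$. This gives two counting rules, which we use throughout.

- If $r\le\delta_{ij}$ for some $i$, then $[y_j]_r$ has $O(M_j2^{-r})$ possible values.
- If $p^i$ is given, $\delta_{ij}\le d$ and $r\le d$, then $[y_j]_r$ has $O(2^{d-r})$ possible values.

Small values of $\delta_{ij}$ therefore make $y$ easy to locate from $p^i$. The next lemma shows that large values make many digits of $y$ redundant.

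**Lemma 3.2.** Let $y$ and $y'$ be $I$-critical with the same owners. Let $i\in I$, and let $l$ belong to the group of $i$. Suppose that for every $j\ne l$ there is an integer $r_j$ with
$$0\le r_j\le\min\{\delta_{ij}(y),\delta_{ij}(y')\}\qquad\text{and}\qquad[y_j]_{r_j}=[y'_j]_{r_j}.$$
Then $y_l=y'_l$.

**Proof.** By symmetry it suffices to exclude $y_l<y'_l$. Let $p$ be the chosen point that blocks $y$ in $i$. By (1), $p_j<y'_j$ for all $j\notin\{i,l\}$. If $l=i$, then $p<y'$, although $y'$ is free. If $l\ne i$, then $p_i=y_i=y'_i$ and $p_l=y_l-1<y'_l-1$. So $p$ blocks $y'-e_l$ in $i$, although $i$ owns $l$. ■

To combine the two effects we use, for $K,K'>0$ and $q\ge2$,
$$\sum_{s\in\mathbb Z}\min\{K2^{-s},\,K'2^{(q-1)s}\}=O\big(K^{1-1/q}K'^{\,1/q}\big).\tag{2}$$
This follows by summing a geometric series on each side of the point $2^{qs}=K/K'$.

A *pair* is a set $\{i,i'\}$ in which $i\in I$ owns $i'$. Put $\lambda=(\log 2M)^{12}$.

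**Lemma 3.3.** Fix $I$, the owners, two or three disjoint pairs, and the values of all coordinates outside these pairs. The number of $I$-critical vectors with these data is $O(N^{1/2}M^{3/2})$ for two pairs and $O(\lambda N^{1/2}M^{5/2})$ for three pairs.

**Proof.** For a pair $A=\{i,i'\}$ write $p^A=p^i$ and $\delta_{Aj}=\delta_{ij}$. The point $p^A$ determines both coordinates of $A$. By Lemma 3.2, either coordinate of $A$ is also determined by the other one together with values $[y_j]_{r_j}$, where $r_j\le\delta_{Aj}$ and $j$ runs over the remaining pairs. We call this *completing* $A$.

*Two pairs.* Let $\alpha$ be the largest of the four numbers $\delta_{Aj}$ $(j\in B)$ and $\delta_{Bj}$ $(j\in A)$. Fix $\alpha$ and a place where it is attained, say $\alpha=\delta_{Aj}$.

From one coordinate of $A$, the value $[y_j]_\alpha$ and the other coordinate of $B$, we can complete $A$ and then $B$. So there are $O(M^32^{-\alpha})$ vectors. Alternatively, from $p^A$ and $y_j$ we can complete $B$, so there are $O(N2^\alpha)$ vectors. Summing over $\alpha$ with (2) proves the claim.

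*Three pairs.* Fix all twelve numbers $\delta_{Aj}$, where $A$ is one of the pairs and $j$ lies in another. There are $O(\lambda)$ choices. Let $W$ be the resulting class of vectors. For each ordering $(A,B,C)$ of the pairs, define
$$\delta^-_{AB}=\min_{j\in B}\delta_{Aj},\qquad \delta^+_{AB}=\max_{j\in B}\delta_{Aj},\qquad \beta_C=\max_{j\in C}\min\{\delta_{Aj},\delta_{Bj}\}.$$
Let $b\in B$ attain $\delta^+_{AB}$ and let $c\in C$ attain $\beta_C$.

Omit one coordinate of $A$, the last $\delta^+_{AB}$ digits of $y_b$, and the last $\beta_C$ digits of $y_c$. We can still complete $A$, $B$ and $C$ in turn. Hence
$$|W|=O\big(M^5\,2^{-\delta^+_{AB}-\beta_C}\big).\tag{3}$$
Alternatively, specify $p^A$, the coordinate of $B$ other than $b$, the value $[y_c]_{\beta_C}$, and the other coordinate of $C$. We can then complete $B$ and $C$. Hence
$$|W|=O(N2^{\sigma}),\qquad \sigma=\delta^-_{AB}+\delta^-_{AC}+\delta^+_{AC}-\beta_C.\tag{4}$$

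Suppose first that $\delta^-_{BC}>\beta_C$ for some ordering. Then both minima in the definition of $\beta_C$ are attained by $A$, so $\delta^+_{AC}=\beta_C$. It follows that $\sigma\le\delta^+_{AB}+\beta_C$. Multiplying (3) and (4) gives $|W|^2=O(NM^5)$.

Otherwise, every ordering satisfies $\delta^-_{AB}\le\beta_B$ and $\delta^-_{AC}\le\beta_C$, so $\sigma\le\delta^+_{AC}+\beta_B$. Multiplying (4) by the bound (3) for the ordering $(A,C,B)$ gives the same conclusion. ■

**Theorem 3.1.** The number of IPs solved by Procedure 2.1 is

- $O(N^{1/2}M^{3/2})$ for $k=4$;
- $O(NM)$ for $k=5$;
- $O(N^2+\lambda N^{1/2}M^{5/2})$ for $k=6$;
- $O\big(N\min\{N,M^2\}+\min\{N^{3/2}M^{3/2},\ \lambda N^{1/2}M^{7/2}\}\big)$ for $k=7$.

**Proof.** By Lemmas 2.1 and 3.1 the number is $O(N+c_h)$. For $k=5$, Lemma 3.1 gives $c_2=O(NM)$ directly.

In the other cases, the vectors with a group of size one contribute $O(c_{h-1})$ to $c_h$. For $k=4,6,7$ this is $O(N)$, $O(N^2)$ and $O(N\min\{N,M^2\})$, respectively. For $k=4$ the term $N$ is absorbed because $N\le M^3$.

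For the remaining vectors, the groups are two pairs if $k=4$ and three pairs if $k=6$, so Lemma 3.3 applies. If $k=7$, the groups are two pairs and a triple. The values on the triple are determined by its blocking point, so there are $O(N)$ ways to fix them, and two pairs remain. Alternatively, there are $O(M)$ ways to fix one owned coordinate of the triple, and three pairs remain. Lemma 3.3 gives the two terms of the last minimum. ■

## 4. *K*-Objective Integer Programming Problem

We now work directly with the vectors $u\in U$, which are critical for $I=\{1,\dots,k\}$. The first lemma extends the four-objective bound to every $k$.

**Lemma 4.1.** $|U|=O(N^{1/h}G^{1-1/h})$.

**Proof.** For each $u\in U$ choose four distinct indices as follows. The pair $(i_1,i_2)$ maximizes $\delta_{ij}$ over $i\ne j$. Among the remaining indices $j$, the index $i_3$ maximizes $\min\{\delta_{i_1j},\delta_{i_2j}\}$. Among those then remaining, $i_4$ maximizes $\min\{\delta_{i_1j},\delta_{i_2j},\delta_{i_3j}\}$.

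Denote the three maxima by $\alpha\ge\beta\ge\gamma\ge0$, and put $s=\alpha+\beta+\gamma$. Let $\bar\delta_{ij}$ be the smallest of $\gamma,\beta,\alpha$ that is at least $\delta_{ij}$.

Partition $U$ according to the four indices, the triple $(\alpha,\beta,\gamma)$ and the matrix $\bar\delta$. There are $O(1)$ classes for each triple. Let $W$ be a class, and rename its four indices $1,2,3,4$. We bound $|W|$ in two ways.

First, specify $[u_2]_\alpha$, $[u_3]_\beta$, $[u_4]_\gamma$ and $u_5,\dots,u_k$. Lemma 3.2 then determines $u_1,u_2,u_3,u_4$ in this order. Hence
$$|W|=O(G2^{-s}).\tag{5}$$

Second, we claim that
$$|W|=O\big(N2^{(h-1)s-\beta}\big).\tag{6}$$
Put $g=k-h-2$, so that $0\le g\le h-1$.

*Case 1: at least $g$ indices $j\ge4$ satisfy $\bar\delta_{3j}=\gamma$.* Specify $p^3$, which gives $u_3$. Then specify $u_j$ for all $j\ge4$, and $[u_2]_\alpha$. The last value has $O(1)$ possibilities because $\delta_{32}\le\alpha$. Lemma 3.2 determines $u_1$ and then $u_2$. So $|W|=O(N2^\sigma)$ with
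$$\sigma=\sum_{j\ge4}\bar\delta_{3j}\le g\gamma+(k-3-g)\alpha\le(h-1)(\alpha+\gamma)\le(h-1)s-\beta.$$

*Case 2: fewer than $g$ indices $j\ge4$ satisfy $\bar\delta_{3j}=\gamma$.* Assign each $j\ge3$ to an $i\in\{1,2\}$ that minimizes $\bar\delta_{ij}$. By the choice of index 3, this minimum is at most $\beta$. One $i\in\{1,2\}$ receives at least $\lceil(k-2)/2\rceil=g+1$ indices.

At least $g$ of these indices are 4 or larger, so one of them, say $l\ge4$, has $\delta_{3l}>\gamma$. By the choice of index 4, we have $\min\{\delta_{1l},\delta_{2l}\}\le\gamma$, and thus $\bar\delta_{il}=\gamma$. Since $k-2-(g+1)=h-1$, we obtain
$$\sum_{j\ge3}\bar\delta_{ij}\le\gamma+g\beta+(h-1)\alpha .$$

Specify $p^i$, which gives $u_i$. Then specify $u_j$ for all $j\ge4$, and $[u_3]_\beta$. The last value has $O(2^{\bar\delta_{i3}-\beta})$ possibilities. Since $\delta_{13},\delta_{23}\ge\beta$, Lemma 3.2 determines the other one of $u_1,u_2$, and then $u_3$. So $|W|=O(N2^\sigma)$ with
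$$\sigma\le\gamma+(g-1)\beta+(h-1)\alpha\le(h-1)s-\beta .$$
This proves (6).

For fixed $\beta$ and $\gamma$, sum the smaller of (5) and (6) over $\alpha$. By (2) the result is $O(G^{1-1/h}N^{1/h}2^{-\beta/h})$. There are $\beta+1$ values of $\gamma$ for each $\beta$, and $\sum_{\beta\ge0}(\beta+1)2^{-\beta/h}$ converges. ■

When $k$ is large and $N$ is a small power of $M$, it pays to use all $k$ blocking points. Fix the whole matrix $\delta$, and let $W\ne\emptyset$ be the set of $u\in U$ with this matrix.

Let $b_j$ be the number of binary digits of $M_j+1$, and let $\Gamma=\{(j,r):0\le r<b_j\}$ be the set of digit positions. Then $2^{|\Gamma|}=O(V)$. Define
$$S_i=\{(j,r)\in\Gamma: r\ge\delta_{ij}\},\qquad d(\omega)=|\{i:\omega\in S_i\}|\quad(\omega\in\Gamma).$$
Since $\delta_{jj}=0$, we have $1\le d(\omega)\le k$.

**Lemma 4.2.** For every integer $L\ge1$,
$$L\log|W|\le k\log(N+k)+\sum_{\omega\in\Gamma}\max\{L-d(\omega),0\}\Big(1-\frac1{d(\omega)}\Big).$$

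**Proof.** Choose $u$ uniformly from $W$. For $R\subseteq\Gamma$, let $H(R)$ be the Shannon entropy of the digits of $u$ in the positions $R$. By (1), the point $p^i$ determines the digits in $S_i$, so $H(S_i)\le\log(N+k)$.

Put $R_t=\{\omega:d(\omega)>t\}$. List the positions in order of nonincreasing $d$, and let $z_\omega$ be the entropy of digit $\omega$ conditional on all earlier digits. Each $R_t$ is an initial segment of the list, so $H(R_t)=\sum_{\omega\in R_t}z_\omega$ by the chain rule. Conditioning cannot increase entropy, so $H(S_i)\ge\sum_{\omega\in S_i}z_\omega$. Therefore
$$\sum_{t\ge0}H(R_t)=\sum_\omega d(\omega)z_\omega\le\sum_iH(S_i)\le k\log(N+k).\tag{7}$$

Next, take any ordering of the $k$ objectives. Call the position $\omega=(j,r)$ *hidden* if $j$ comes first among the $d(\omega)$ indices $i$ with $\omega\in S_i$. The digits that are not hidden determine $u$ within $W$. Indeed, suppose that the coordinates preceding $i$ have been determined. If $j$ follows $i$, then no position $(j,r)$ with $r\ge\delta_{ij}$ is hidden. So Lemma 3.2 determines $u_i$.

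It follows that $\log|W|$ is at most $H(R_t)$ plus the number of positions outside $R_t$ that are not hidden. In a uniformly random ordering, $\omega$ is hidden with probability $1/d(\omega)$. Averaging gives
$$\log|W|\le H(R_t)+\sum_{\omega:\,d(\omega)\le t}\Big(1-\frac1{d(\omega)}\Big).$$
Sum this over $t=0,\dots,L-1$ and apply (7). ■

A suitable choice of $L$ lets us sum over all matrices without losing a logarithmic factor.

**Lemma 4.3.** For every integer $a$ with $2\le a\le k$, we have $|U|=O\big(N^{k/a^2}V^{(1-1/a)^2}\big)$.

**Proof.** Apply Lemma 4.2 with $L=a^2$. The identity
$$(a^2-d)(1-1/d)=(a-1)^2-(d-a)^2/d$$
shows that a position with $d(\omega)=a$ contributes $(a-1)^2$ to the sum. Every other position contributes at most $(a-1)^2-1/k$. This includes positions with $d(\omega)>a^2$, which contribute 0. If exactly $n$ positions have $d(\omega)\ne a$, we obtain
$$|W|=O\big(N^{k/a^2}\,V^{(1-1/a)^2}\,2^{-n/(ka^2)}\big).$$

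We now count the matrices with a given $n$. The function $r\mapsto d(j,r)$ is nondecreasing. If $\delta_{ij}>0$, it increases strictly from $r=\delta_{ij}-1$ to $r=\delta_{ij}$. So it differs from $a$ either at all $r<\delta_{ij}$ or at all $r\ge\delta_{ij}$. Hence $\delta_{ij}\le n$ or $b_j-\delta_{ij}\le n$.

Each entry therefore has at most $2n+1$ possible values. The series $\sum_{n\ge0}(2n+1)^{k^2}2^{-n/(ka^2)}$ converges, and the lemma follows. ■

We can now state the general result.

**Theorem 4.1.** Let $k\ge4$ be fixed and let $X$ be finite and nonempty. Procedure 2.1 generates all $N$ nondominated points, and the number of IPs it solves satisfies each of the following bounds:

(a) $O\big(\prod_{m=1}^h\min\{N,M^{\lfloor k/m\rfloor-1}\}\big)$;

(b) $O\big(N^{1/h}G^{1-1/h}\big)$;

(c) $O\big(N^{k/a^2}V^{(1-1/a)^2}\big)$ for every integer $a$ with $2\le a\le k$. In particular, the number is $O(N^{k/a})$ if $N\ge M^{a-1}$.

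**Proof.** Lemmas 3.1, 4.1 and 4.3 give these bounds for $|U|$. By Lemma 2.1, it remains to check that each expression is at least $N$. For (a) and (b) this follows from $N\le G\le M^{k-1}$.

For (c), note that $N\le V/\max_jM_j\le V^{1-1/k}$. So the expression is at least $N$ raised to the power $k/a^2+(1-1/a)^2k/(k-1)$, which is at least 1 by the Cauchy–Schwarz inequality. The last statement follows from $V\le M^k\le N^{k/(a-1)}$. ■

Since $\lfloor k/h\rfloor=2$, bound (a) is $O(N^{h-1}M)$, which saves a factor $N/M$ over the bound of Klamroth et al. (2015). Bound (b) saves a factor $(G/N)^{1/h}$ over $G$, and $G$ is at most the range bound of Özlen and Azizoğlu (2009). Hence, for $N=M^\nu$ with fixed $1<\nu<k-1$, the smaller of (a) and (b) is below $\min\{N^h,M^{k-1}\}$ by a power of $M$.

## 5. Example Problems

In this section we construct problems on which the bounds cannot be improved. A *box method* is a deterministic method that learns about $X$ only through subproblems
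$$\text{Min }\sum_iw_if_i(x)\quad\text{s.t. } l\le f(x)\le l',\quad x\in X.$$
The real weights and the bounds, which may be infinite, are chosen adaptively. The method receives an arbitrary optimal solution or a report of infeasibility, and it must return $E$ on every problem. Procedure 2.1, the classical ε-constraint method and the procedure of Özlen and Azizoğlu (2009) are box methods.

Let $T_k(N,M)$ be the least worst-case number of subproblems of a box method, over problems with at most $N$ nondominated points and efficiency ranges at most $M$.

A *design* of dimension $d$ and side $t$ consists of nonempty sets $P,Z\subseteq\{0,\dots,t\}^d$ such that

- the points of $P$ are pairwise incomparable,
- no $p\in P$ and $z\in Z$ satisfy $p\le z$, and
- for every $z\in Z$ and every $i$, some $p\in P$ satisfies $p\le z+e_i$.

These conditions imply that $0\notin P$ and that the points of $Z$ are pairwise incomparable. The next lemma adapts a standard adversary argument (compare Ehlers, 2015) to weighted sums.

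**Lemma 5.1.** For every design of dimension $k$ and side $t$, there is a MOIP problem with $|P|$ nondominated points and efficiency ranges at most $2t+1$ on which every box method solves at least $|Z|$ subproblems.

**Proof.** Let $Q=\{0,\dots,2t+1\}^k$. Any nonempty $Y\subseteq Q$ is the image of a MOIP problem: take binary variables $x_y$ for $y\in Q$, require $\sum_yx_y=1$ and $x_y=0$ for $y\notin Y$, and let $f(x)=\sum_yx_y\,y$. We use
$$Y=\{y\in Q: y\ge2p\text{ for some }p\in P\},$$
whose nondominated set is $2P$.

For $z\in Z$ put $\hat z=2z+\mathbf 1\in Q$. No point of $Y$ is at most $\hat z$, so adding $\hat z$ changes the nondominated set. Run the method on $Y$. Say that a subproblem *detects* $z$ if $\hat z$ satisfies its bounds and has a smaller weighted sum than every point of $Y$ that satisfies them. Every $z$ must be detected, since otherwise all answers are also valid for $Y\cup\{\hat z\}$.

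Suppose that one subproblem detects two different points $z$ and $z'$. Among the coordinates in which they differ, let $i$ have the least weight. By symmetry assume $z_i<z'_i$. The points are incomparable, so $z_j>z'_j$ for some $j$.

Each coordinate of $y=\hat z+e_i-e_j$ lies between those of $\hat z$ and $\hat z'$. So $y$ belongs to $Q$ and satisfies the bounds. Moreover $y\ge2(z+e_i)$, so $y\in Y$. Since $w_i\le w_j$, its weighted sum is at most that of $\hat z$, a contradiction. ■

Let $\Delta_d(t)$ be the set of nonnegative integer $d$-vectors with sum $t$. We use three constructions.

*Simplex.* For $t\ge1$, the sets $P=\Delta_d(t)$ and $Z=\Delta_d(t-1)$ form a design. Both have size $\Theta(t^{d-1})$.

*Product.* Two designs give the design
$$P=(P_1\times\{0\})\cup(\{0\}\times P_2),\qquad Z=Z_1\times Z_2.$$
Products of two-dimensional simplices are the standard examples for the bound $N^h$.

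*Tiling.* Given a design of side $t$ and an integer $q\ge1$, take the union of its translates by $(t+1)v$ for $v\in\Delta_d(q-1)$. A point of translate $v$ can be at most a point of translate $v'$ only if $v\le v'$, which forces $v=v'$. So the union is a design. Its side is at most $2qt$, and both sizes are multiplied by $\Theta(q^{d-1})$.

Call $(d,\nu,\mu)$ *attainable* if, for every real $M\ge1$, some design of dimension $d$ has side $O(M)$, $|P|=O(M^\nu)$ and $|Z|=\Omega(M^\mu)$. The constructions give the following rules.

1. The triple $(d,\nu,\min\{\nu,d-1\})$ is attainable. Use a simplex of side $\lceil M^{\min\{1,\nu/(d-1)\}}\rceil$, or of side 1 if $d=1$.
2. If $(d_1,\nu,\mu_1)$ and $(d_2,\nu,\mu_2)$ are attainable, so is $(d_1+d_2,\nu,\mu_1+\mu_2)$.
3. If $(d,\nu,\mu)$ is attainable and $0\le\theta\le1$, so is
$$\big(d,\ \theta\nu+(1-\theta)(d-1),\ \theta\mu+(1-\theta)(d-1)\big).$$
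Build the given design for $M^\theta$ and tile it with $q=\lceil M^{1-\theta}\rceil$.

**Theorem 5.1.** Let $k\ge4$ be fixed and let $1\le N\le M^{k-1}$. Then $T_k(N,M)$ has the order given in Table 5.1. In the two rows marked †, the stated expression is a lower bound, and the upper bound exceeds it by a factor $O(\lambda)$.

**Table 5.1** Optimal number of subproblems for box methods

| Objectives | Range of $N$ | Order of $T_k(N,M)$ |
|---|---|---|
| any $k\ge4$ | $N\le M$ | $N^h$ (the known bound) |
| any $k\ge4$ | $N\ge M^{\lceil k/2\rceil-1}$ | $N^{1/h}M^{(k-1)(1-1/h)}$ |
| $k$ a multiple of $a\ge2$ | $N=M^{a-1}$ | $N^{k/a}$ |
| $k=5$ | $M\le N\le M^2$ | $NM$ |
| $k=6$ | $M\le N\le M^2$ | $N^2+N^{1/2}M^{5/2}$ † |
| $k=7$ | $M\le N\le M^2$ | $N^{3/2}M^{3/2}$ |
| $k=7$ | $M^2\le N\le M^3$ | $N^{1/2}M^{7/2}$ † |

For $k\le7$ the rows cover all values of $N$ and $M$.

**Proof.** The upper bounds follow from Theorems 3.1 and 4.1. For $k=7$, the term $N\min\{N,M^2\}$ is at most the stated expression in both ranges.

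For the lower bounds, we first list the attainable triples needed.

- *Row 1.* A product of $h$ simplices of dimension 2, with one of dimension 1 if $k$ is odd, gives $(k,1,h)$.
- *Row 2.* A product of simplices of dimensions $h$ and $k-h$ gives $(k,k-h-1,k-2)$. Rule 3 then gives $\mu=k-1-(k-1-\nu)/h$ for $k-h-1\le\nu\le k-1$.
- *Row 3.* A product of $k/a$ simplices of dimension $a$ gives $(k,a-1,k(a-1)/a)$.
- *Row 4.* Simplices of dimensions 2 and 3 give $(5,\nu,1+\nu)$ for $1\le\nu\le2$.
- *Row 5.* Two simplices of dimension 3 give $(6,\nu,2\nu)$ for $1\le\nu\le2$. Rule 3 applied to $(6,1,3)$ gives $(6,\nu,(5+\nu)/2)$. We take the better of the two.
- *Rows 6 and 7.* Row 2 gives $(4,\nu,(3+\nu)/2)$ for $1\le\nu\le3$. Its product with a simplex of dimension 3 gives $(7,\nu,(3+\nu)/2+\min\{\nu,2\})$.

Now let $N=M^\nu$ with $1\le\nu\le k-1$. Build the design with $\varepsilon M$ in place of $M$, where $\varepsilon>0$ is small and depends only on $k$. Lemma 5.1 gives a problem with at most $N$ nondominated points and ranges at most $M$ that requires $\Omega(M^\mu)$ subproblems. If $\varepsilon M<1$, the claimed lower bound is a constant and is trivial. Finally, for $N\le M$ we use $T_k(N,M)\ge T_k(N,N)$. ■

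Table 5.2 compares the bounds when $N=M^2$. Each new entry is optimal for box methods up to a constant factor.

**Table 5.2** Order of the number of IPs for $N=M^2$

| $k$ | 4 | 5 | 6 | 7 | 12 |
|---|---|---|---|---|---|
| $\min\{N^h,M^{k-1}\}$ | $M^3$ | $M^4$ | $M^5$ | $M^6$ | $M^{11}$ |
| This study | $M^{5/2}$ | $M^3$ | $M^4$ | $M^{9/2}$ | $M^8$ |

## 6. Conclusions

For a fixed number $k\ge4$ of objectives, we have bounded the number of IPs in terms of both the size of the nondominated set and the efficiency ranges. The bounds save a power of $M$ over the two known ones whenever $N=M^\nu$ with fixed $1<\nu<k-1$. They hold for the existing local upper bound procedure, which does not need to know $N$ or the ranges.

For box methods, the optimal count is now known up to a constant factor for four and five objectives, and for every $k$ when $N\ge M^{\lceil k/2\rceil-1}$. Two questions remain open. The first is whether the polylogarithmic factor for six and seven objectives can be removed. The second is the exact exponent for $k\ge8$ and $M<N<M^{\lceil k/2\rceil-1}$. In that range our upper bounds apply, but we have proved them optimal only at $N=M^{a-1}$ with $a$ dividing $k$.
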